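\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathbf I}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\eps}{\epsilon}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\tr}{tr}

\title{Robustly Learning a Single Neuron with Optimal Sample Complexity\\
under Minimal Tail Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider agnostic learning of one neuron in square loss under a margin
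condition. We show that $O(d+\log(1/\delta))$ samples and nearly linear time
suffice for error $O(\opt)+\eps$ with probability $1-\delta$. The sample size
is optimal and does not depend on $\eps$. The result holds whenever the tail
bound $h$ on one-dimensional projections satisfies
$\int_1^\infty r\,h(r)\,dr<\infty$; for every other $h$, no finite sample size
suffices. The previous guarantee needed tails $r^{-k}$ with $k>4$ and
$\widetilde O(d\,\eps^{-2/(k-4)})$ samples. We also obtain a polynomially
smaller approximation factor and tolerate arbitrary corruption of a constant
fraction of the examples. The analysis rests on a local error bound for a
penalized Huber loss that uses only the examples with large labels.
\end{abstract}

\section{Introduction}

Let $\mathcal D$ be a distribution of pairs $(x,y)\in\R^d\times\R$ and let
$\sigma$ be a known activation, such as $\mathrm{ReLU}(t)=\max\{0,t\}$. The
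square loss of the neuron with weights $w$ is
$\cL(w)=\E[(\sigma(w\cdot x)-y)^2]$. We want to compete with the best neuron
without assuming any model for the labels.

\begin{problem}[Robust Learning of a Neuron]\label{prob}
Given $\eps,\delta,W>0$ and independent samples from $\mathcal D$, find
$\hat w\in\R^d$ such that $\cL(\hat w)\le C\cdot\opt+\eps$ with probability at
least $1-\delta$, where $\opt=\min_{\|w\|\le W}\cL(w)$. We call $C$ the
approximation factor.
\end{problem}

We also allow the sample to be \emph{$\eta$-corrupted}: after seeing all $n$
examples, an adversary replaces up to $\eta n$ of them by arbitrary pairs.
Problem~\ref{prob} is the case $\eta=0$.

Under cryptographic assumptions, $C=1$ cannot be achieved in polynomial time
even for Gaussian $x$ \cite{DKR23}, and no constant $C$ can be achieved for
general bounded $x$ \cite{DKMR22}. Constant factors were obtained for
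log-concave marginals in \cite{DGKKS20}, and for a wider class of continuous
marginals with exponential tails in \cite{DKTZ22}.

The work closest to ours is that of Wang, Zarifis, Diakonikolas and
Diakonikolas \cite{WZDD23}. They replaced the density assumptions by a margin
condition at the optimum and a tail bound $r^{-k}$, $k>4$, which admits
discrete and heavy-tailed data. Their algorithm is mini-batch SGD on the convex
surrogate of \cite{AHW95}. For $W=O(1)$ it draws
$\widetilde O(d\,\eps^{-2/(k-4)})$ samples, or
$\widetilde O(d\,\mathrm{polylog}(1/\eps))$ if the tails are subexponential.
Later papers treat unknown or more general activations under stronger
assumptions on the marginal \cite{ZWDD24,GV25,WZDD25}, and distribution shift
under subexponential tails \cite{LKDD24,CLKD26}.

The exponent $2/(k-4)$ diverges as $k$ decreases to $4$. This might suggest
that four moments are needed, and that heavy tails force a polynomial cost in
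the accuracy. We therefore ask:
\begin{center}
\emph{Which tails permit a constant-factor approximation,\\
and how many samples does it take?}
\end{center}
We answer both questions. The threshold is at the second moment, and above it
the sample complexity does not depend on the accuracy at all.

\subsection{Overview of Results}

We use the margin condition of \cite{WZDD23} unchanged: some minimizer $w^*$
satisfies
\begin{equation}\label{eq:margin}
\E\big[xx^\top\one\{w^*\cdot x\ge\gamma\|w^*\|\}\big]\succeq\lambda\Id .
\end{equation}
For a non-increasing function $h$, we say that $x$ has \emph{tail $h$} if
$\Pr[|u\cdot x|\ge r]\le h(r)$ for all unit vectors $u$ and all $r\ge1$. The
activation is $\alpha$-Lipschitz and has slope at least $\beta$ on the positive
axis (Assumption~\ref{as:act}).

\begin{theorem}[Main Result, Informal]\label{thm:informal}
Fix $\alpha,\beta,\gamma,\lambda$ and a tail $h$.
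\begin{enumerate}
\item If $\int_1^\infty r\,h(r)\,dr<\infty$, then Problem~\ref{prob} can be
solved with $C=O(1)$ from $n=O(d+\log(1/\delta))$ samples in time
$\widetilde O(nd)$, for all $\eps$ and $W$. The sample may be $\eta$-corrupted
for a constant $\eta>0$.
\item If the integral diverges, then no finite sample size suffices for any
$C$, already for a ReLU with $d=W=\gamma=\lambda=\E[x^2]=1$ and $\opt=0$.
\end{enumerate}
\end{theorem}

The table compares our bounds with the main theorem of \cite{WZDD23}, at
constant confidence. The approximation factors are stated up to absolute
constants under the hypotheses of that theorem: $\sigma$ is monotone and
$h(r)=Br^{-(4+\rho)}$ with $B\ge1\ge\rho>0$.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
 & \cite{WZDD23} & This paper\\ \hline
Tails & $r^{-k}$, $k>4$ & $\int_1^\infty rh(r)\,dr<\infty$\\
Samples, subexponential tail & $\widetilde O(d\,\mathrm{polylog}(1/\eps))$ & $O(d)$\\
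Samples, tail $r^{-k}$ & $\widetilde O(d\,\eps^{-2/(k-4)})$ & $O(d)$, for all $k>2$\\
Approximation factor &
$\big(\frac{\alpha}{\beta\gamma}\big)^2\big(\frac{B}{\rho\lambda}\big)^4$ &
$\big(\frac{\alpha B}{\beta\gamma\lambda}\big)^{4/5}$\\
Corrupted covariates & none & a constant fraction\\ \hline
\end{tabular}
\end{center}

More precisely, let $\E[xx^\top]\preceq\kappa\Id$, and let $R$ be a radius
beyond which each projection has only a small multiple of $\lambda$ left of its
second moment. At constant confidence, Theorem~\ref{thm:main} achieves the
factor $O(K)$, where
\[
K=\frac{\alpha^2\kappa R^2}{\beta^2\gamma^2\lambda},
\]
from $O(dR^2/\lambda)$ samples once $d\ge\kappa/\lambda$.
Theorem~\ref{thm:lower} shows that this sample size is optimal in $d$, $R$ and
$\lambda$ jointly. For the tail $Br^{-k}$ it equals
$\Theta_k(d\,B^{2/(k-2)}\lambda^{-k/(k-2)})$. Our bound on $\|\hat w-w^*\|$ is
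also optimal in all of its parameters, and so is the factor $K$ when $\kappa$
is of order $\lambda$.

A polynomial tail carries more information than the radius $R$.
Theorem~\ref{thm:refine} uses it to lower the factor to
$O_k(K^{k/(3k-2)})$, at the price of a larger constant in the sample size. The
entry in the table is the case $k=4$.

\subsection{Technical Contributions}

\paragraph{A Different Surrogate.}
The gradient of the usual surrogate at $w^*$ collects label noise from the
whole space, whereas its curvature is guaranteed only on the margin event. We
avoid this mismatch by discarding every example whose label is at most a
threshold $\beta\tau$. A remaining example either has noise above $\beta\tau$,
which is rare, or lies where $\sigma$ is invertible. In the second case
$\sigma^{-1}(y)$ is a noisy linear measurement of $w^*$, and we fit these
measurements with the Huber loss.

If $\tau$ is too large relative to $\|w^*\|$, all useful examples may be
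discarded. A small vector is then a good answer, and a penalty on $\|w\|$
selects one. In both cases the objective grows linearly outside a ball around
$w^*$ (Proposition~\ref{prop:sharp}).

\paragraph{One Sample for All Scales.}
This error bound follows from three properties of the sample
(Lemma~\ref{lem:good}). They involve only truncated second moments and the
first moment of the rare noisy examples, so no fourth moment is needed. They
also cover every threshold above the noise level at once. We can thus halve
$\tau$ repeatedly on the same data, with no union bound over the scales. This
is why $\eps$ and $W$ do not enter the sample size.

\paragraph{Ideas from Earlier Work.}
The use of the margin condition to prove a local error bound is due to
\cite{WZDD23}. Filtering the covariates before Huber regression was proposed
for linear models in \cite{PJL20}. Our filter follows
\cite{DHL19,JLT20,JLST21}, and we analyze it with the Gaussian rounding and
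minimax arguments of \cite{DL22,DKP20}. Thresholding labels was used for
Gaussian ReLU regression in \cite{GKK19}, where it gives error
$O(\opt^{2/3})+\eps$. We also use truncation as in the small-ball method
\cite{KM15}, the standard Lasso argument for the penalty \cite{BRT09}, and
Lepski's selection rule \cite{Lep91}. Appendix~\ref{app:prior} contains further
comparisons.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and $(t)_+=\max\{t,0\}$. The
relation $a\lesssim b$ means $a=O(b)$. In running times, $\widetilde O$ hides
factors polylogarithmic in $n$, $d$, $1/\delta$ and $\alpha^2\kappa W^2/\eps$.
We count operations on real numbers, including evaluations of $\sigma$ and
$\sigma^{-1}$.

The algorithm receives $(x_i,y_i)$, $i\in[n]$. The \emph{clean sample} is the
i.i.d.\ sample before corruption. For $\omega\in[0,1]^n$ let
$S(\omega)=\frac1n\sum_i\omega_ix_ix_i^\top$. Throughout, $\delta\le1/3$,
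$m=\ln(8/\delta)$, and $\xi=y-\sigma(w^*\cdot x)$, so that $\E[\xi^2]=\opt$.

\section{Landscape of the Thresholded Surrogate}

We state the assumptions, derive the properties of the sample that we need, and
then prove the local error bound.

\subsection{Activations and Distributional Assumptions}

\begin{assumption}[Activation]\label{as:act}
The function $\sigma$ is $\alpha$-Lipschitz, $\sigma(0)=0$, and
$\sigma(t)\le0$ for $t\le0$. For some $\beta>0$, we have
$\sigma(t)-\sigma(s)\ge\beta(t-s)$ whenever $t\ge s\ge0$.
\end{assumption}

This contains both the monotone and the non-monotone classes of \cite{WZDD23},
and hence ReLU, leaky ReLU, GeLU and Swish. Such a $\sigma$ is a bijection of
$(0,\infty)$, and its inverse $\sigma^{-1}$ there is $1/\beta$-Lipschitz.

\begin{assumption}[Margin]\label{as:margin}
A minimizer $w^*$ of $\cL$ over $\{\|w\|\le W\}$ satisfies \eqref{eq:margin}
with $\gamma,\lambda\in(0,1]$. We write
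$A=\{x:w^*\cdot x\ge\gamma\|w^*\|\}$.
\end{assumption}

Let $\zeta\in(0,1)$ be a small absolute constant. It is fixed at the end of the
proof of Lemma~\ref{lem:good}; up to that point, implied constants do not
depend on it.

\begin{assumption}[Uniform Integrability]\label{as:ui}
For some $R\ge1$, we have $\E[((u\cdot x)^2-R^2)_+]\le\zeta\lambda$ whenever
$\|u\|\le1$.
\end{assumption}

If $x$ has tail $h$, this expectation is at most $\int_R^\infty2rh(r)\,dr$.
When the integral converges, the assumption therefore holds with $R$ depending
only on $h$ and $\lambda$. We let $\kappa$ be any number with
$\E[xx^\top]\preceq\kappa\Id$. Necessarily $\kappa\ge\lambda$, and
$\kappa=R^2+1$ is always valid. The parameters
$\alpha,\beta,\gamma,\lambda,R,\kappa$ are known to the algorithm. Put
\[
p=\frac{\lambda}{R^2},\qquad
\eta_0=\frac{\zeta^2p\lambda}{\kappa}\le\zeta p,\qquad
K=\frac{\alpha^2\kappa}{\beta^2\gamma^2p}\ge1 .
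\]

\subsection{Properties of the Filtered Sample}

We need two standard tools.

\begin{fact}\label{fact:dev}
Let $(z_i,s_i)$, $i\in[n]$, be independent copies of $(z,s)$, where $z\in\R^d$
and $\E[zz^\top]\preceq\theta\Id$. Suppose that $\phi(\cdot,s)$ is
$L$-Lipschitz, $\phi(0,s)=0$ and $|\phi|\le b$. With probability at least
$1-e^{-m}$,
\[
\sup_{\|u\|\le1}\Big|\frac1n\sum_i\phi(u\cdot z_i,s_i)-\E[\phi(u\cdot z,s)]\Big|
\lesssim L\sqrt{\frac{\theta(d+m)}n}+\frac{bm}n .
\]
\end{fact}

\begin{proof}
By symmetrization and contraction \cite[Theorem 4.12]{LT91}, the supremum $Z$
has $\E[Z]\le4L\,\E\|\frac1n\sum_i\pm z_i\|\le4L\sqrt{\theta d/n}$, where the
signs are independent and uniform. Each summand has variance at most
$V=L^2\theta$. Talagrand's inequality \cite{Bou02} gives
$Z\lesssim\E[Z]+\sqrt{Vm/n}+bm/n$ with probability $1-e^{-m}$.
\end{proof}

\begin{fact}[Filter]\label{fact:filter}
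Given $x_1,\dots,x_n$ and $\theta>0$, one can compute $\omega\in[0,1]^n$ in
time $\widetilde O(nd)$ such that the following holds with probability at least
$1-e^{-m}$. We have $S(\omega)\preceq O(\theta)\Id$, and
$\sum_i(1-\omega_i)\le2(n-|G|)$ for every $G\subseteq[n]$ with
$S(\one_G)\preceq\theta\Id$.
\end{fact}

Appendix~\ref{app:filter} gives a proof. From now on, $\omega$ is the output of
this filter with $\theta$ a sufficiently large constant multiple of $\kappa$.

\begin{lemma}\label{lem:weights}
Let $q\in(0,1)$, $\eta\le q$ and $n\ge(d+m)/q$. With probability at least
$1-2e^{-m}$,
\begin{equation}\label{eq:weights}
S(\omega)\preceq O(\kappa)\Id\qquad\text{and}\qquad
\textstyle\sum_i(1-\omega_i)\lesssim qn .
\end{equation}
\end{lemma}

\begin{proof}
We work with the clean sample until the last step. Let $T=\kappa/q$. Apply
Fact~\ref{fact:dev} to $\phi(t)=\min\{t^2,T\}$, with $L=2\sqrt T$ and $b=T$.
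After rescaling vectors of norm above one, we get an absolute constant $C_0$
such that
\[
\frac1n\sum_i\min\{(u\cdot x_i)^2,T\}\le C_0\kappa(1+\|u\|^2)
\qquad\text{for all }u\in\R^d .
\]
Let $Y\succeq0$ have trace one and draw $u\sim N(0,Y)$. Then
$(u\cdot x_i)^2\ge x_i^\top Yx_i$ with probability at least $1/4$, so averaging
over $u$ gives $\frac1n\sum_i\min\{x_i^\top Yx_i,T\}\le8C_0\kappa$. Hence the
weights $\pi_i=\one\{x_i^\top Yx_i\le T\}$ satisfy
$\tr(YS(\pi))\le8C_0\kappa$ and belong to the convex set
\[
\Pi=\{\pi\in[0,1]^n:\textstyle\sum_i(1-\pi_i)\le8C_0qn\}.
\]
By the minimax theorem, a single $\pi\in\Pi$ has
$S(\pi)\preceq8C_0\kappa\Id$. Let $G$ consist of the uncorrupted indices with
$\pi_i\ge1/2$. Then $n-|G|\le(16C_0+1)qn$ and
$S(\one_G)\preceq16C_0\kappa\Id$. Now apply Fact~\ref{fact:filter}.
\end{proof}

\begin{lemma}\label{lem:good}
Suppose that Assumptions~\ref{as:margin} and~\ref{as:ui} hold, $\eta\le\eta_0$,
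and $n\ge d/(\zeta p)+m/\eta_0$. Fix $\tau_*>0$ with
$\opt\le\zeta p\beta^2\tau_*^2$. Let $I$ be the set of uncorrupted indices with
$|\xi_i|\le\beta\tau_*$. With probability at least $1-5e^{-m}$,
\eqref{eq:weights} holds with $q=\zeta p$ and, for all unit vectors $u$,
\begin{align}
\frac1n\sum_{i\in I}\xi_i^2&\le\frac{p\beta^2\tau_*^2}{64},\label{eq:noise}\\
\frac1n\sum_{i\in I:\,x_i\in A}\omega_i\min\{(u\cdot x_i)^2,R^2\}
&\ge\frac\lambda2,\label{eq:signal}\\
\frac1n\sum_{i\notin I}\omega_i|u\cdot x_i|&\le\frac{pR}{32}.\label{eq:out}
\end{align}
\end{lemma}

\begin{proof}
We have $(d+m)/n\le\zeta p$, so Lemma~\ref{lem:weights} applies with
$q=\zeta p$.

The variable $\min\{\xi^2/(\beta\tau_*)^2,1\}$ has mean at most $\zeta p$. By
the Chernoff bound, its sum over the clean sample is $O(\zeta pn)$ with
probability $1-e^{-m}$. It follows that $n-|I|\lesssim\zeta pn$ and that the
left side of \eqref{eq:noise} is $O(\zeta)p\beta^2\tau_*^2$.

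For \eqref{eq:signal}, let $\Sigma=\E[xx^\top\one_A]\succeq\lambda\Id$ and
$z=\sqrt\lambda\,\Sigma^{-1/2}x\one_A$, so that $\E[zz^\top]=\lambda\Id$. For a
unit vector $v$ we have $\|\sqrt\lambda\,\Sigma^{-1/2}v\|\le1$, and
Assumption~\ref{as:ui} gives
$\E[\min\{(v\cdot z)^2,R^2\}]\ge(1-\zeta)\lambda$. By Fact~\ref{fact:dev}, the
clean empirical means differ from these expectations by
\[
O\big(R\sqrt{\lambda\zeta p}+R^2\zeta p\big)=O(\sqrt\zeta)\lambda,
\]
uniformly in $v$. Given a unit vector $u$, the choice
$v=\Sigma^{1/2}u/\|\Sigma^{1/2}u\|$ has $|v\cdot z|\le|u\cdot x|\one_A$.
Restricting to $I$ and inserting the weights loses at most
$R^2\cdot O(\zeta p)=O(\zeta)\lambda$. The left side of \eqref{eq:signal} is
therefore at least $(1-O(\sqrt\zeta))\lambda$.

For \eqref{eq:out}, take instead $z=x\one\{|\xi|>\beta\tau_*\}$. The event in
the indicator has probability at most $\zeta p$. Assumption~\ref{as:ui} and
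Cauchy--Schwarz give
\[
\E[(u\cdot z)^2]\le\zeta pR^2+\zeta\lambda=2\zeta\lambda,\qquad
\E|u\cdot z|\le\sqrt{\zeta p\cdot2\zeta\lambda}=\sqrt2\,\zeta pR .
\]
Let $U=\kappa/(\zeta pR)$, so that $U\eta_0=\zeta pR$, and use
$|t|\le\min\{|t|,U\}+t^2/U$. By \eqref{eq:weights}, the quadratic terms
contribute $O(\kappa/U)=O(\zeta)pR$. The truncated terms of corrupted examples
contribute at most $\eta U\le\zeta pR$. By Fact~\ref{fact:dev} with
$\theta=2\zeta\lambda$, those of the uncorrupted examples outside $I$
contribute at most
\[
\sqrt2\,\zeta pR+O\big(\sqrt{\zeta\lambda\cdot\zeta p}+U\eta_0\big)=O(\zeta)pR .
\]
Choosing $\zeta$ small enough gives all three inequalities.
\end{proof}

\subsection{Sharpness at Every Scale}

For $\tau>0$, the Huber loss $\ell_\tau(t)$ equals $t^2$ if $|t|\le\tau$ and
$2\tau|t|-\tau^2$ otherwise. Our surrogate is the convex function
\begin{equation}\label{eq:F}
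F_\tau(w)=\frac1n\sum_{i:\,y_i>\beta\tau}\omega_i\,
\ell_\tau\big(w\cdot x_i-\sigma^{-1}(y_i)\big)+\frac{p\tau R}{8}\|w\| .
\end{equation}

\begin{proposition}[Local Error Bound]\label{prop:sharp}
Suppose that Assumption~\ref{as:act} and \eqref{eq:noise}--\eqref{eq:out} hold.
Let $\tau\ge\tau_*$, $w\in\R^d$ and $\Delta=w-w^*$. Then
\begin{equation}\label{eq:sharp1}
F_\tau(w)-F_\tau(w^*)\ge
\frac{p\tau R}{16}\big(\|\Delta\|-4\|w^*\|\big)-\frac{p\tau^2}{32}.
\end{equation}
If moreover $\gamma\|w^*\|>2\tau$ and $\|\Delta\|\ge\tau/R$, then
\begin{equation}\label{eq:sharp2}
F_\tau(w)-F_\tau(w^*)\ge\frac{p\tau R}{16}\|\Delta\|-\frac{p\tau^2}{32}.
\end{equation}
\end{proposition}

\begin{proof}
Let $I_\tau=\{i\in I:y_i>\beta\tau\}$. For $i\in I_\tau$ we have
$\sigma(w^*\cdot x_i)=y_i-\xi_i>0$, and thus $w^*\cdot x_i>0$. Hence
$e_i=w^*\cdot x_i-\sigma^{-1}(y_i)$ satisfies $|e_i|\le|\xi_i|/\beta$.

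The function $\ell_\tau$ is even and convex, and
$\ell_\tau(2t)\le4\ell_\tau(t)$. It follows that
$\ell_\tau(t)\le2\ell_\tau(e+t)+2\ell_\tau(e)$, and so
\[
\ell_\tau(e+t)-\ell_\tau(e)\ge\tfrac12\ell_\tau(t)-2e^2 .
\]
We use this inequality and \eqref{eq:noise} for the terms of \eqref{eq:F} with
$i\in I_\tau$. For the other terms we use \eqref{eq:out} and the fact that
$\ell_\tau$ is $2\tau$-Lipschitz. With
$Q=\frac1n\sum_{i\in I_\tau}\omega_i\ell_\tau(\Delta\cdot x_i)$, we obtain
\begin{equation}\label{eq:basic}
F_\tau(w)-F_\tau(w^*)\ge\frac Q2-\frac{p\tau^2}{32}-\frac{p\tau R}{16}\|\Delta\|
+\frac{p\tau R}8\big(\|w\|-\|w^*\|\big).
\end{equation}
Since $Q\ge0$ and $\|w\|-\|w^*\|\ge\|\Delta\|-2\|w^*\|$, this proves
\eqref{eq:sharp1}.

Now let $\gamma\|w^*\|>2\tau$. Every $i\in I$ with $x_i\in A$ has
$y_i\ge\beta\gamma\|w^*\|-\beta\tau>\beta\tau$, and so lies in $I_\tau$. Write
$\Delta=s(\tau/R)u$ with $\|u\|=1$ and $s\ge1$. By convexity,
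\[
\ell_\tau(\Delta\cdot x_i)\ge s\,\ell_\tau\big((\tau/R)\,u\cdot x_i\big)
\ge s(\tau/R)^2\min\{(u\cdot x_i)^2,R^2\}.
\]
Thus \eqref{eq:signal} gives $Q\ge sp\tau^2/2=p\tau R\|\Delta\|/2$. Substitute
this and $\|w\|-\|w^*\|\ge-\|\Delta\|$ into \eqref{eq:basic} to get
\eqref{eq:sharp2}.
\end{proof}

An approximate minimizer therefore determines a ball that contains $w^*$.
Define
\[
\varrho(w,\tau)=
\begin{cases}\tau/R&\text{if }\|w\|>11\tau/\gamma,\\
9\tau/\gamma&\text{otherwise.}\end{cases}
\]

\begin{corollary}\label{cor:ball}
In the setting of Proposition~\ref{prop:sharp}, let
$F_\tau(w)\le\min F_\tau+p\tau^2/32$. Then
$\|w-w^*\|\le\varrho(w,\tau)\le9\tau/\gamma$. If $\gamma\|w^*\|>12\tau$, then
$\varrho(w,\tau)=\tau/R$.
\end{corollary}

\begin{proof}
Recall that $\gamma\le1\le R$. If $\gamma\|w^*\|>2\tau$, then \eqref{eq:sharp2}
gives $\|\Delta\|\le\tau/R$. In this case $\|w\|\ge\|w^*\|-\tau/\gamma$, which
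also proves the last assertion. If $\gamma\|w^*\|\le2\tau$, then
\eqref{eq:sharp1} gives $\|\Delta\|\le4\|w^*\|+\tau/R\le9\tau/\gamma$. Hence
$\|w\|\le11\tau/\gamma$ and $\varrho(w,\tau)=9\tau/\gamma$.
\end{proof}

\section{Efficient Constant-Factor Approximation}

The noise level $\tau_*$ is unknown. We decrease $\tau$ geometrically and keep
the longest initial run of estimates that are consistent with one another.

\subsection{Fast Rates with Optimal Sample Size}

We use the accelerated proximal gradient method FISTA
\cite[Theorem 4.4]{BT09}. If $f$ is convex with $L$-Lipschitz gradient and $g$
is closed and convex, then $N$ steps, started at distance $D$ from a minimizer
of $f+g$, reach objective gap at most $2LD^2/N^2$. For us $g$ is a multiple of
the Euclidean norm or the indicator of a ball, and a step takes time $O(nd)$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: Thresholded Huber Regression}
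\begin{enumerate}
\item Compute the weights $\omega$ by Fact~\ref{fact:filter}.
\item Let $\tau_j=2^{-j}\gamma W$. Let $J\ge1$ be the least integer with
$\tau_J\le\gamma\sqrt{\eps/\kappa}/(80\alpha)$.
\item Set $w_0=0$. For $j=1,\dots,J$, obtain $w_j$ by running
$N=\Theta(\sqrt{\kappa/p}/\gamma)$ steps of FISTA on $F_{\tau_j}$ from
$w_{j-1}$.
\item Let $\mathcal B_j$ be the closed ball with center $w_j$ and radius
$\varrho_j=\varrho(w_j,\tau_j)$. Let $J'\le J$ be the largest index such that
$\mathcal B_0,\dots,\mathcal B_{J'}$ intersect pairwise.
\item Output the center $\hat w$ of a smallest ball among
$\mathcal B_0,\dots,\mathcal B_{J'}$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}[Main Algorithmic Result]\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let
Assumptions~\ref{as:act}--\ref{as:ui} hold, and let Algorithm~1 receive an
$\eta$-corrupted sample with
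\[
n\ge C\,\frac{R^2}{\lambda}\Big(d+\frac\kappa\lambda\log\frac1\delta\Big),
\qquad \eta\le\frac{c\lambda^2}{\kappa R^2}.
\]
The algorithm runs in time $\widetilde O(nd\sqrt{\kappa/p}/\gamma)$, and with
probability at least $1-\delta$,
\[
\|\hat w-w^*\|^2\le\frac{CR^2}{\beta^2\gamma^2\lambda}\opt
+\frac{\eps}{2\alpha^2\kappa},
\qquad \cL(\hat w)\le CK\cdot\opt+\eps .
\]
If $\opt\le c\,p\beta^2\gamma^2\|w^*\|^2$, the two coefficients of $\opt$
improve to $C/(\beta^2\lambda)$ and $C\alpha^2\kappa/(\beta^2\lambda)$.
\end{theorem}

\begin{proof}
Set $\tau_*=\max\{\tau_J,\sqrt{\opt/(\zeta p\beta^2)}\}$ and condition on the
event of Lemma~\ref{lem:good}. Let $j^*$ be the largest $j\in\{0,\dots,J\}$
with $\tau_j\ge\tau_*$, and let $j^*=0$ if there is none. This index does not
depend on the sample, and in every case $\tau_{j^*}\le2\tau_*$.

We show by induction that $w^*\in\mathcal B_j$ for $j\le j^*$. For $j=0$ this
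holds because $\varrho_0=9W$. Let $1\le j\le j^*$. The function $F_{\tau_j}$ is
coercive, and by Corollary~\ref{cor:ball} its minimizers are within
$9\tau_j/\gamma$ of $w^*$. By induction,
$\|w_{j-1}-w^*\|\le18\tau_j/\gamma$. So FISTA starts within $27\tau_j/\gamma$
of a minimizer. By \eqref{eq:weights}, the smooth part of $F_{\tau_j}$ has an
$O(\kappa)$-Lipschitz gradient. After $N$ steps the gap is
$O(\kappa\tau_j^2/(\gamma N)^2)\le p\tau_j^2/32$, and
Corollary~\ref{cor:ball} gives $w^*\in\mathcal B_j$.

It follows that $J'\ge j^*$. The selected ball meets $\mathcal B_{j^*}$ and has
radius at most $\varrho_{j^*}$. Therefore
\[
\|\hat w-w^*\|\le3\varrho_{j^*}\le54\tau_*/\gamma ,
\]
which is the first bound. The second follows from
$\cL(\hat w)\le2\opt+2\alpha^2\kappa\|\hat w-w^*\|^2$.

Finally, let $\opt\le c\,p\beta^2\gamma^2\|w^*\|^2$. If $\tau_*=\tau_J$, we
already have $\|\hat w-w^*\|^2\le\eps/(2\alpha^2\kappa)$. Otherwise
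$\tau_*<\gamma\|w^*\|/24$ for small enough $c$. Then $j^*\ge1$ and
$\gamma\|w^*\|>12\tau_{j^*}$, so $\varrho_{j^*}=\tau_{j^*}/R$ by
Corollary~\ref{cor:ball}. This yields
$\|\hat w-w^*\|^2\le36\tau_*^2/R^2=36\opt/(\zeta\beta^2\lambda)$.

The running time is $\widetilde O(nd)+O(JNnd+J^2d)$.
\end{proof}

Together with the remarks after Assumption~\ref{as:ui}, this proves the first
part of Theorem~\ref{thm:informal}.

\subsection{A Smaller Factor for Polynomial Tails}

Theorem~\ref{thm:main} bounds the loss through the distance to $w^*$. For
polynomial tails we can do better by optimizing once more near each $w_j$.
Suppose that $x$ has tail $Br^{-k}$ with $B\ge1$ and $k>2$. We may then take
\[
\kappa=\frac{k}{k-2}B^{2/k},\qquad
R=\max\Big\{1,\Big(\frac{2B}{(k-2)\zeta\lambda}\Big)^{1/(k-2)}\Big\}.
\]
In this subsection, implied constants may depend on $k$.

\begin{theorem}\label{thm:refine}
Let Assumptions~\ref{as:act} and~\ref{as:margin} hold, let $\sigma$ be
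non-decreasing, and let $x$ have tail $Br^{-k}$. Put
\[
K'=K^{k/(3k-2)},\qquad q=\min\{\eta_0,\,K^{-(2k-2)/(k-2)}\}.
\]
From a $q$-corrupted sample of size $n\ge(d+m)/q$, one can compute in time
$\widetilde O(nd\sqrt K)$ a vector $\hat v$ such that
$\cL(\hat v)\le O(K')\opt+\eps$ with probability at least $1-\delta$.
\end{theorem}

The tail assumption of \cite{WZDD23} implies the tail $Br^{-4}$. For $k=4$ we
have $K\lesssim(\alpha B/(\beta\gamma\lambda))^2$ and $K'=K^{2/5}$, which gives
the factor in the introduction.

\begin{proof}
Run Algorithm~1. For $0\le j\le J$ define
\[
r_j=9\tau_j/\gamma,\qquad \nu_j=\zeta p\beta^2\tau_j^2,\qquad
a_j^2=K'\nu_j,\qquad M_j^2=K^{k/(k-2)}\nu_j .
\]
Here $\nu_j$ is the guess for $\opt$ at scale $j$. Direct substitution gives
\begin{equation}\label{eq:scales}
\alpha^2\kappa r_j^2\lesssim K\nu_j,\quad
\alpha r_jM_j\sqrt{\kappa q}\lesssim\nu_j,\quad
qM_j^2\le\nu_j,\quad
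(\alpha^2\kappa r_j^2)^{k/2}M_j^{2-k}\lesssim\nu_j .
\end{equation}
We modify the surrogate of \cite{AHW95} so that it ignores small residuals and
clips large ones. Let $\psi_j(s)=\mathrm{sign}(s)\min\{(|s|-a_j)_+,M_j\}$ and
\[
\Phi_j(w)=\E\Big[\int_0^{w\cdot x}\psi_j(\sigma(t)-y)\,dt\Big],\qquad
\Lambda_j(w)=\E\big[\min\{(\sigma(w\cdot x)-y)^2,M_j^2\}\big].
\]
Define $\widehat\Phi_j$ and $\widehat\Lambda_j$ in the same way, with
$\frac1n\sum_i\omega_i$ in place of the expectation.

The function $\widehat\Phi_j$ is convex, with $O(\alpha\kappa)$-Lipschitz
gradient. By \eqref{eq:scales}, $O(\sqrt K)$ steps of FISTA find a point $v_j$
that minimizes it over $\{\|w-w_j\|\le r_j\}$ up to an error $\nu_j/\alpha$. We
output $\hat v=v_{\hat\jmath}$, where $\hat\jmath$ is the largest $j\le J'$
with
\begin{equation}\label{eq:test}
\widehat\Lambda_j(v_j)\le C_kK'\nu_j,
\end{equation}
and $\hat\jmath=0$ if there is none. Here $C_k$ is a large enough constant.

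For the analysis, let $j^*$ be as in the proof of Theorem~\ref{thm:main}.
Symbols without a subscript refer to the index $j^*$. We know that $J'\ge j^*$
and $\|w_{j^*}-w^*\|\le r$. The filter does not depend on $q$, so we may invoke
Lemma~\ref{lem:weights} with the present $q\le\zeta p$ throughout.

\begin{claim}\label{cl:transfer}
Outside an additional event of probability $3e^{-m}$, every $w$ with
$\|w-w^*\|\le4r$ satisfies
\[
\big|\widehat\Phi(w)-\widehat\Phi(w^*)-\Phi(w)+\Phi(w^*)\big|\lesssim\nu/\alpha,
\qquad |\widehat\Lambda(w)-\Lambda(w)|\lesssim\nu+\opt .
\]
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:transfer}]
Write $s=(x,y)$, and let $\phi(\cdot,s)$ be $L$-Lipschitz with $\phi(0,s)=0$.
We first show that, with probability $1-e^{-m}$,
\begin{equation}\label{eq:transfer}
\sup_{\|u\|\le1}\Big|\frac1n\sum_i\omega_i\phi(u\cdot x_i,s_i)
-\E[\phi(u\cdot x,s)]\Big|\lesssim L\sqrt{\kappa q}.
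\end{equation}
Clip the first argument of $\phi$ to $[-U,U]$, where $U=\sqrt{\kappa/q}$. This
changes $\phi(t,s)$ by at most $Lt^2/U$. By \eqref{eq:weights}, both averages
change by $O(L\kappa/U)$. The clipped function is bounded by $LU$, so passing
to the unweighted clean sample costs $O(qLU)$. Fact~\ref{fact:dev} now gives
\eqref{eq:transfer}.

Apply \eqref{eq:transfer} to the two functions
\[
\int_{w^*\cdot x}^{w^*\cdot x+4rt}\psi(\sigma(t')-y)\,dt'
\quad\text{and}\quad
\min\{(\sigma(w^*\cdot x+4rt)-y)^2,M^2\}-\min\{\xi^2,M^2\}.
\]
Their Lipschitz constants in $t$ are at most $4rM$ and $8\alpha rM$. By
\eqref{eq:scales}, the errors are $O(\nu/\alpha)$ and $O(\nu)$. Finally,
$\Lambda(w^*)\le\opt$, and the Chernoff bound gives
$\widehat\Lambda(w^*)\lesssim\opt+qM^2\le\opt+\nu$ with probability
$1-e^{-m}$.
\end{proof}

We have $\Pr[|u\cdot x|\ge t]\le(\sqrt\kappa/t)^k$ for all $\|u\|\le1$ and
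$t>0$. Hence, for every event $\mathcal E$,
\begin{equation}\label{eq:tails}
\E[((u\cdot x)^2-t^2)_+]\lesssim\kappa^{k/2}t^{2-k},\qquad
\E[(u\cdot x)^2\one_{\mathcal E}]\lesssim\kappa\Pr[\mathcal E]^{1-2/k}.
\end{equation}
The second inequality follows from the first with
$t^2=\kappa\Pr[\mathcal E]^{-2/k}$.

\begin{claim}\label{cl:good}
The point $v=v_{j^*}$ satisfies $\Lambda(v)\lesssim K'(\nu+\opt)$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:good}]
The point $w^*$ is feasible for the problem that defines $v$. Hence
$\|v-w^*\|\le2r$, and Claim~\ref{cl:transfer} gives
$\Phi(v)-\Phi(w^*)\le O(\nu/\alpha)$. For fixed $y$, the function
$g(t)=\psi(\sigma(t)-y)$ is non-decreasing and $\alpha$-Lipschitz. So for all
$t_0,t_1$,
\[
\int_{t_0}^{t_1}g(t)\,dt\ge g(t_0)(t_1-t_0)+\frac{(g(t_1)-g(t_0))^2}{2\alpha}.
\]
Take $t_0=w^*\cdot x$ and $t_1=v\cdot x$. We have
$|g(t_0)|\le|\xi|\one\{|\xi|>a\}$ and $\Pr[|\xi|>a]\le\opt/a^2$. By
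Cauchy--Schwarz, \eqref{eq:tails} and \eqref{eq:scales},
\[
\alpha\,\E|g(t_0)(t_1-t_0)|
\lesssim\sqrt{K\nu\,\opt}\,\Big(\frac{\opt}{K'\nu}\Big)^{1/2-1/k}
=K'\nu^{1/k}\opt^{1-1/k}\le K'(\nu+\opt).
\]
The equality uses $K^{1/2}=(K')^{3/2-1/k}$. We conclude that
$\E[(g(t_1)-g(t_0))^2]\lesssim K'(\nu+\opt)$. The claim follows by squaring and
averaging the inequality
\[
\min\{|\sigma(t_1)-y|,M\}\le a+|g(t_1)|\le a+|\xi|+|g(t_1)-g(t_0)|.\qedhere
\]
\end{proof}

If $j^*\ge1$, then $\opt\le\nu$, and the two claims show that $j^*$ passes the
test \eqref{eq:test}. Thus $\hat\jmath\ge j^*$ in every case. The balls
$\mathcal B_{\hat\jmath}$ and $\mathcal B_{j^*}$ intersect, so
$\|\hat v-w^*\|\le r_{\hat\jmath}+\varrho_{\hat\jmath}+2\varrho_{j^*}\le4r$.
If $\hat\jmath>j^*$, then
\[
\widehat\Lambda(\hat v)\le(M/M_{\hat\jmath})^2\,
\widehat\Lambda_{\hat\jmath}(\hat v)\le C_kK'\nu ,
\]
and Claim~\ref{cl:transfer} gives $\Lambda(\hat v)\lesssim K'(\nu+\opt)$. If
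$\hat\jmath=j^*$, the same bound is Claim~\ref{cl:good}.

It remains to remove the truncation. Let $\Delta=\hat v-w^*$ and
$D=\sigma(\hat v\cdot x)-\sigma(w^*\cdot x)$. Then
\[
D^2=\min\{D^2,M^2\}+(D^2-M^2)_+
\le2\min\{(D-\xi)^2,M^2\}+2\xi^2+(\alpha^2(\Delta\cdot x)^2-M^2)_+ .
\]
By \eqref{eq:tails} and \eqref{eq:scales}, the last term has mean $O(\nu)$.
Hence $\cL(\hat v)\le2\E[D^2]+2\opt\lesssim K'(\nu+\opt)$. Since
$\tau_{j^*}\le2\tau_*$, we have $\nu\lesssim\opt+\eps/K$. Rescaling $\eps$ by a
constant completes the proof.
\end{proof}

\section{Matching Lower Bounds}

The following bounds hold regardless of running time. Let $R_0$ be a
sufficiently large absolute constant.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] Let $h$ be non-increasing with $\int_1^\infty rh(r)\,dr=\infty$, and
let $n\ge1$. No algorithm with $n$ samples achieves loss $1/20$ with
probability $2/3$ on all ReLU instances that have tail $h$, satisfy
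\eqref{eq:margin}, and have $d=W=\gamma=\lambda=\E[x^2]=1$ and $\opt=0$.
\item[(b)] Let $d\ge1$, $\gamma,\lambda\in(0,1]$ and $R\ge R_0$. Consider ReLU
instances satisfying Assumptions~\ref{as:margin} and~\ref{as:ui} with $W=1$,
$\kappa=7\lambda$ and $\opt=0$. Achieving loss $\lambda/2$ with probability
$1-\delta$ requires $\Omega((d+\log(1/\delta))R^2/\lambda)$ samples. It is
impossible if $\eta\ge C\lambda/R^2$, for an absolute constant $C$.
\item[(c)] Let $\alpha\ge\beta>0$, $\gamma,\lambda\in(0,1]$ and $R\ge R_0$.
There is a monotone activation such that, for every $n$, there are two
instances satisfying Assumptions~\ref{as:act}--\ref{as:ui} with $d=2$,
$\kappa=16\lambda$ and $\opt=48p\beta^2\gamma^2$ with the following property.
For every algorithm with $n$ samples, each of the events
\[
\|\hat w-w^*\|^2\ge\frac{R^2}{48\beta^2\gamma^2\lambda}\opt,
\qquad \cL(\hat w)\ge\Omega(K)\opt
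\]
has probability at least $0.45$ on one of the two instances.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $q=1/(10n)$. Let $X$ take values in $\{0,2,4,8,\dots,2^l\}$, with
$\Pr[X\ge2^j]=\min\{q,h(2^j)\}$ for $1\le j\le l$. Since $h$ is non-increasing,
$X$ has tail $h$. Moreover,
$\E[X^2]\ge\frac34\sum_{j=1}^l4^j\min\{q,h(2^j)\}$, which tends to infinity
with $l$ because the integral diverges. Choose $l$ with $\E[X^2]\ge1$, and
obtain $x$ by mixing $X$ with a point mass at zero so that $\E[x^2]=1$.

Both $w^*=1/2$ and $w^*=1$, with noiseless labels, satisfy \eqref{eq:margin}.
With probability at least $0.9$, every example is $(0,0)$. The two targets are
at $L_2$-distance $1/2$, so each hypothesis has loss at least $1/16$ for one of
them. The average success probability is thus at most $0.55$.

(b) Put $s=R\sqrt{\zeta/21}\ge3$ and $q=7\lambda/s^2$. Let
$x\sim N(0,s^2\Id)$ with probability $q$, and let $x=0$ otherwise. Then
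$\E[xx^\top]=7\lambda\Id$. Assumption~\ref{as:ui} holds because
$(t^2-R^2)_+\le t^4/R^2$ and $3qs^4/R^2=\zeta\lambda$. For every unit $w^*$, the
matrix in \eqref{eq:margin} is at least
$7\lambda\Pr[N(0,1)\ge1]\Id\succeq\lambda\Id$.

Draw $w^*$ uniformly from the unit sphere and use noiseless labels. Let $V$ be
the span of the observed covariates, $P_V$ the projection onto it, and
$w'=2P_Vw^*-w^*$. Given the labeled sample, $w^*$ and $w'$ are exchangeable.
The law of $x$ is symmetric and the odd part of the ReLU is $t/2$, so
\[
\E_x\big[(\sigma(w^*\cdot x)-\sigma(w'\cdot x))^2\big]
\ge\tfrac74\lambda\|w^*-w'\|^2=7\lambda\big(1-\|P_Vw^*\|^2\big).
\]
If $\|P_Vw^*\|^2\le1/2$, no hypothesis has loss at most $\lambda/2$ for both
targets, and the algorithm fails with conditional probability at least $1/2$.

Now $\E\|P_Vw^*\|^2\le nq/d$. If $n\le d/(20q)$, Markov's inequality shows that
the failure probability is at least $0.45$. Also, $V=\{0\}$ with probability
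$(1-q)^n$, so we need $(1-q)^n\le2\delta$. These two facts give the sample
bound. If $\eta\ge10q$, then with probability at least $0.9$ the adversary can
replace every nonzero example by $(0,0)$, and the failure probability is again
at least $0.45$.

(c) Let $\sigma$ vanish on $(-\infty,0]$, with slope $\beta$ on $[0,2]$ and
slope $\alpha$ beyond. Put $s=R/2$, $q=12p$, $W=\sqrt2$ and $w_\pm=(1,\pm1)$.
Both instances give mass $q$ to each of the points
\[
x_0=(s,0),\qquad x_+=(2\gamma-s,s),\qquad x_-=(2\gamma-s,-s),
\]
with labels $\sigma(s)$, $2\beta\gamma$ and $2\beta\gamma$. The instance
$\mathcal D_\pm$ also gives mass $\zeta\lambda/T^2$ to the point $(0,T)$, with
label $\sigma(\pm T)$. The remaining mass is at the origin, with label zero.

The three points have norm at most $R$, so Assumption~\ref{as:ui} holds. The
trace of $\E[xx^\top]$ is at most $5qs^2+\zeta\lambda\le16\lambda$. On
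$\mathcal D_\pm$, the vector $w_\pm$ errs only at $x_\mp$, and its loss is
$4q\beta^2\gamma^2$. This is optimal. Indeed, a vector $w$ with $w\cdot x_+>0$
and $w\cdot x_->0$ has a negative first coordinate, so every $w$ predicts zero
at one of the three points. The margin event of $w_\pm$ contains $x_0$ and
$x_\pm$. The matrix $x_0x_0^\top+x_\pm x_\pm^\top$ has determinant $s^4$ and
trace at most $3s^2$, so \eqref{eq:margin} holds with $qs^2/3=\lambda$.

Take $T$ so large that $\sigma(T)\ge\alpha T/2$ and that, with probability at
least $0.9$, the point $(0,T)$ is not sampled. On that event the two instances
produce the same distribution of samples. Every $\hat w$ is at distance at
least $1$ from one of $w_\pm$. On one of the instances, its loss from the point
$(0,T)$ is at least
$(\zeta\lambda/T^2)(\sigma(T)/2)^2\ge\zeta\alpha^2\lambda/16$. Since
$K\cdot\opt=768\alpha^2\lambda$, both assertions follow.
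\end{proof}

The marginal in part (b) has tail $O_k(\lambda R^{k-2})r^{-k}$. For fixed $k>2$
and large enough $B/\lambda$, the tail $Br^{-k}$ therefore requires
$\Omega_k(d\,B^{2/(k-2)}\lambda^{-k/(k-2)})$ samples, as stated in the
introduction. The instances in part (c) obey no such tail bound uniformly in
$n$, so they do not contradict Theorem~\ref{thm:refine}.

\section{Conclusion}

Under the margin condition, a tail bound $h$ permits constant-factor learning
of a neuron exactly when $\int_1^\infty rh(r)\,dr$ converges. In that case
$O(d+\log(1/\delta))$ samples and nearly linear time suffice at every accuracy.
Two quantitative questions remain. In Theorem~\ref{thm:main}, the coefficient
of $\log(1/\delta)$, the corruption level and the factor $K$ match our lower
bounds only up to $\kappa/\lambda$. We also do not know whether the exponent
$k/(3k-2)$ is the best that an efficient algorithm can achieve.

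\appendix

\section{Additional Comparison to Prior Work}\label{app:prior}

\paragraph{Comparison with \cite{PJL20}.}
That paper treats linear regression with bounded fourth moments. Its analysis
of the filtered Huber estimator assumes noise independent of the covariates,
and it obtains consistent estimation from $\Omega(d\log d)$ samples. Our model
is nonlinear and agnostic, and we select examples according to their labels, so
we have no independence to use.

\paragraph{Comparison with \cite{DCB26}.}
That work recovers Gaussian single-index models from $\widetilde O(d)$ corrupted
samples in nearly linear time. Its label noise has conditional mean zero and a
bounded fourth moment. It covers links that we do not, but it does not address
agnostic labels or heavy-tailed covariates.

\paragraph{Comparison with \cite{GGKS23}.}
That work needs only bounded second moments and no margin. For ReLU-type
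activations its error is of order $\sqrt{\opt}$. Its labels are bounded, so
Theorem~\ref{thm:lower}(a) does not apply to it.

\section{Proof of Fact~\ref{fact:filter}}\label{app:filter}

Start from $\omega_i=\one\{\|x_i\|^2\le n\theta\}$, and discard the points of
weight zero. No point of $G$ is discarded, and $\tr S(\omega)\le n\theta$. Let
$t$ be the least even integer with $t\ge\max\{2,\log_2d\}$. We repeat the
following round $O(t\log n)$ times, stopping early if $S(\omega)=0$.

Let $S=S(\omega)$. Multiply $S^{t/2}$ by a Johnson--Lindenstrauss matrix with
$O(m+\log(nd))$ rows, using only matrix-vector products with $S$. In time
$\widetilde O(nd)$ this gives numbers $s_i$ and $Z$ within a factor of two of
$x_i^\top S^tx_i$ and $\tr S^t$. These estimates hold in all rounds with
probability $1-e^{-m}$. Define
\[
f(z)=\frac1n\sum_i\omega_ie^{-zs_i}s_i .
\]
If $f(0)\le16\theta Z$, take $z=0$. Otherwise find $z$ with
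$f(z)\in[8\theta Z,16\theta Z]$. Since $f$ is decreasing, $f(z)\le1/z$ and
$|f'|\le4n\theta Zf$, this takes $O(\log n)$ bisection steps. Replace each
$\omega_i$ by $\omega_ie^{-zs_i}$.

The function $f$ is the rate at which the average weight decreases as $z$
grows. The points of $G$ contribute at most $2\theta\tr S^t\le4\theta Z$ to it.
So at least half of all the weight removed comes from outside $G$, which proves
$\sum_i(1-\omega_i)\le2(n-|G|)$.

The new matrix $S'$ satisfies $S'\preceq S$ and
$\tr(S^tS')\le2f(z)\le64\theta\tr S^t$. For $a,b\ge0$ we have
$a^tb-b^{t+1}\ge tb^t(a-b)$. Sum this over the eigenpairs $(a,u)$ of $S$ and
$(b,v)$ of $S'$, with weights $(u\cdot v)^2$, to get
\[
\tr(S^tS')-\tr(S'^{\,t+1})\ge t\,\tr\big(S'^{\,t}(S-S')\big)\ge0 .
\]
By H\"older's inequality and the choice of $t$,
\[
\tr(S'^{\,t+1})\le64\theta\tr S^t\le128\theta\,(\tr S^{t+1})^{t/(t+1)}.
\]
The potential $\Psi=\ln\tr\big((S/(128\theta))^{t+1}\big)$ therefore satisfies
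$\Psi'\le\frac{t}{t+1}\Psi$. Initially $\Psi\le(t+1)\ln n$, so at the end
$\Psi\le t+1$. This gives $S(\omega)\preceq128e\theta\Id$. \qed

\end{document}
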